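\documentclass[sigconf,nonacm]{acmart}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{xspace}

\newtheorem{problem}{Problem}
\newcommand{\spara}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\randalgo}{\textsc{Random-Eigensign}\xspace}
\newcommand{\ourproblem}{\textsc{2PC}\xspace}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\pol}{\mathrm{pol}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\begin{document}

\title{A Short Analysis of Eigenvector Rounding for Polarized Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a signed network every edge records either agreement or conflict. Two opposing communities in such a network can be sought by maximizing the Rayleigh quotient of the adjacency matrix over $\{-1,0,1\}^n$. The main theorem of Bonchi et al.\ (CIKM 2019) states that rounding the leading eigenvector at random approximates this maximum, in expectation, within a factor of order $\sqrt n$.

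In this paper we give a short proof of that theorem, valid for arbitrary real weights. Apart from independence and one use of Jensen's inequality, it needs only the fact that the eigenvalues of a matrix with zero diagonal sum to zero. The proof also closes a gap in the original analysis, which multiplies inequalities by coefficients that may be negative.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

An online controversy often involves two hostile groups surrounded by many users who take no side. Bonchi, Galimberti, Gionis, Ordozgoiti, and Ruffo~\cite{bonchi} model the search for these groups as the \textsc{2-Polarized-Communities} problem (\ourproblem). Their algorithm \randalgo computes a leading unit eigenvector $\vec v$ of the signed adjacency matrix, keeps vertex $i$ with probability $|v_i|$, and lets the sign of $v_i$ decide its side. Their main theorem~\cite[Theorem~4.2]{bonchi} is an $O(\sqrt n)$ approximation guarantee in expectation, where $n$ is the number of vertices.

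The difficulty in proving it is that the objective is a ratio of dependent random variables, and the numerator has terms of both signs. The analysis in~\cite{bonchi} conditions on the size of the output, reverses the conditioning by Bayes' theorem, and then estimates a conditional expectation for each edge. The last step is not valid for edges that disagree with the signs of $\vec v$.

We estimate no individual edge. Instead, we fix the set of sampled vertices and sum over all edges first. The sum is a quadratic form, which the eigenvalue equation and a trace bound handle in two lines. No conditioning is needed, and the signs of the edges play no role.

Our contributions are as follows:
\begin{itemize}
\item We give a short, self-contained proof of the guarantee of \randalgo, with factor $2+\|\vec v\|_1\le 2+\sqrt n$, for arbitrary real weights (Theorem~\ref{th:main}).
\item We show by a three-vertex example that the edge-by-edge argument does not suffice (Section~\ref{sec:gap}).
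\item In the Appendix we give short proofs of the two companion results of~\cite{bonchi}, hardness and tightness. We also confirm the slightly smaller factor $2+\sqrt{n-2}$ that appears inside the original proof. Theorem~\ref{th:main} uses none of this material.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:problem} fixes notation, and Section~\ref{sec:conclusions} lists open questions.

\section{Background and related work}
\label{sec:related}

\noindent\textbf{Polarized communities.}
The algorithm and the statements we reprove are due to Bonchi et al.~\cite{bonchi}. Our identity~\eqref{eq:identity} is equivalent to a formula that they reach by conditioning, and the use of Jensen's inequality on the size of the sample is also theirs. The new ingredient is the deterministic inequality~\eqref{eq:key}.

Tzeng, Ordozgoiti, and Gionis~\cite{tzeng20} extend the problem and the rounding to more than two groups. Tzeng et al.~\cite[Appendix~D]{tzeng22} follow the strategy of~\cite{bonchi} with an arbitrary unit vector in place of the eigenvector; we return to this in Section~\ref{sec:gap}. We know of no earlier proof of the guarantee that avoids the edge-by-edge step.

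\spara{Quadratic programs with a ratio objective.}
Bhaskara et al.~\cite{bhaskara} study the weighted problem under the name QP-Ratio. They obtain an $\tilde O(n^{1/3})$-approximation by semidefinite programming and rule out a PTAS unless $\mathbf P=\mathbf{NP}$. Their Lemma~2.2 uses the same kind of sampling as \randalgo. It bounds the ratio of the expected numerator to the expected denominator, and then derandomizes. This produces a good solution, but does not bound the expected value of the ratio itself, which is our concern.

\section{Problem statement}
\label{sec:problem}

Let $A$ be the adjacency matrix of a signed network on $n\ge2$ vertices. Its entries are $1$ for positive edges, $-1$ for negative edges, and $0$ elsewhere. To cover weighted networks, we allow $A$ to be any real symmetric matrix with zero diagonal.

A vector $\vec x\in\{-1,0,1\}^n$ describes two communities, given by its positive and its negative entries. Its \emph{polarity} is
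\[
\pol(\vec x)=\frac{\vec x^TA\,\vec x}{\vec x^T\vec x}.
\]
We set $\pol(\vec 0)=0$, as is implicit in~\cite{bonchi}.

\begin{problem}[\ourproblem~\cite{bonchi}]
Given $A$, maximize $\pol(\vec x)$ over $\vec x\in\{-1,0,1\}^n$.
\end{problem}

We write $\OPT$ for the maximum and $\lambda_1$ for the largest eigenvalue of $A$. Since $A$ has trace zero, $\lambda_1\ge0$, and by Rayleigh's principle $\OPT\le\lambda_1$. The following result, stated in~\cite[Theorem~3.3]{bonchi} and proved in our Appendix, is the reason to look for approximations.

\begin{theorem}
\label{th:hard}
Computing $\OPT$ is $\mathbf{NP}$-hard, even when all entries of $A$ lie in $\{-1,0,1\}$.
\end{theorem}

\section{Algorithm and analysis}
\label{sec:algorithm}

Algorithm~\ref{alg:re} recalls \randalgo. The coordinates of its output are independent and satisfy $\Ex[x_i]=v_i$ and $\Ex[|x_i|]=|v_i|$.

\begin{algorithm}[h]
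\caption{\randalgo~\cite{bonchi}}
\label{alg:re}
\begin{algorithmic}[1]
\STATE Find $\vec v$ with $A\vec v=\lambda_1\vec v$ and $\|\vec v\|_2=1$.
\STATE Independently for each $i$, set $x_i=\mathrm{sgn}(v_i)$ with probability $|v_i|$, and $x_i=0$ otherwise.
\STATE Return $\vec x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:main}
For every real symmetric matrix $A$ with zero diagonal, the output $\vec x$ of \randalgo satisfies
\[
\Ex[\pol(\vec x)]\ \ge\ \frac{\lambda_1}{2+\|\vec v\|_1}\ \ge\ \frac{\OPT}{2+\sqrt n}.
\]
\end{theorem}

\begin{proof}
Let $S=\{i:x_i\ne0\}$. As $x_ix_j=0$ unless $i,j\in S$,
\[
\pol(\vec x)=\sum_{i\ne j}\frac{A_{ij}x_ix_j}{|S\cup\{i,j\}|}.
\]
Each denominator depends only on the coordinates other than $i$ and $j$. By independence,
\begin{equation}
\label{eq:identity}
\Ex[\pol(\vec x)]=\Ex[F(S)],
\quad\text{where } F(S)=\sum_{i\ne j}\frac{A_{ij}v_iv_j}{|S\cup\{i,j\}|}.
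\end{equation}
We claim that every set $S$ satisfies
\begin{equation}
\label{eq:key}
F(S)\ge\frac{\lambda_1}{|S|+2}.
\end{equation}
The theorem then follows from Jensen's inequality, because $\Ex[|S|]=\|\vec v\|_1\le\sqrt n$.

For $S=\emptyset$, \eqref{eq:key} is an equality. Otherwise let $k=|S|$ and write $\vec v=\vec y+\vec z$, with $\vec y$ supported on $S$ and $\vec z$ on its complement. Then
\[
F(S)=\frac{\vec y^TA\vec y}{k}+\frac{2\,\vec y^TA\vec z}{k+1}+\frac{\vec z^TA\vec z}{k+2}.
\]
Using first $\lambda_1=(\vec y+\vec z)^TA(\vec y+\vec z)$, and then $\vec y^TA(\vec y+\vec z)=\lambda_1\vec y^T\vec y$, we get
\begin{align*}
(k+2)F(S)-\lambda_1
&=\frac{2\,\vec y^TA\vec y}{k}+\frac{2\,\vec y^TA\vec z}{k+1}\\
&=\frac{2}{k(k+1)}\left(\vec y^TA\vec y+k\lambda_1\vec y^T\vec y\right).
\end{align*}
The principal submatrix of $A$ on $S$ has $k$ eigenvalues. They sum to zero, and each is at most $\lambda_1$ by Rayleigh's principle. Hence none is below $-k\lambda_1$, and the last expression is nonnegative.
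\end{proof}

As in~\cite{bonchi}, the phrase ``$\sqrt n$-approximation'' has to be read asymptotically. The Appendix shows that on a positive clique the true factor exceeds $\sqrt n$ for every $n\ge2$, and equals $\sqrt n+1-o(1)$. Thus Theorem~\ref{th:main} is sharp up to an additive $1+o(1)$ in the factor.

\subsection{Comparison with the original argument}
\label{sec:gap}

Put $w_{ij}=\Ex[1/|S\cup\{i,j\}|]$. The proof in~\cite{bonchi} correctly shows that $w_{ij}\ge1/(2+\sqrt{n-2})$ for all $i\ne j$. It then infers
\begin{equation}
\label{eq:old}
\sum_{i\ne j}A_{ij}v_iv_j\,w_{ij}\ \ge\ \frac{\vec v^TA\vec v}{2+\sqrt{n-2}}.
\end{equation}
This inference requires $A_{ij}v_iv_j\ge0$, which fails for every edge that disagrees with the signs of $\vec v$.

The inference uses nothing about $\vec v$ except its length, and \eqref{eq:old} is indeed asserted for all unit vectors in~\cite[Appendix~D]{tzeng22}. In that generality it is false. Take the triangle with $A_{12}=-1$ and $A_{13}=A_{23}=1$, and round the unit vector $(2,2,1)/3$. The right side of~\eqref{eq:old} is $0$. Since $w_{12}=4/9$ and $w_{13}=w_{23}=7/18$, the left side is
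\[
2\left(-\frac49\cdot\frac49+2\cdot\frac29\cdot\frac7{18}\right)=-\frac4{81}.
\]
A proof must therefore use more about $\vec v$. Ours uses both the eigenvalue equation and the maximality of $\lambda_1$.

\section{Conclusions and Future Work}
\label{sec:conclusions}

The guarantee of \randalgo follows from one inequality that holds for every set of vertices. Since that inequality does not involve the sampling probabilities, the same proof applies when they are $\tau|v_i|$ with $0<\tau\le1/\|\vec v\|_\infty$. The expected polarity is then at least $\tau^2\lambda_1/(2+\tau\|\vec v\|_1)$.

Two questions remain. What can be proved for larger $\tau$, when the probabilities are truncated at $1$ as in the experiments of~\cite{bonchi}? And how accurate must an approximate eigenvector be for a guarantee in expectation to survive?

\appendix
\section{Appendix}

\spara{Hardness (Theorem~\ref{th:hard}).}
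The reduction in~\cite{bonchi} attaches a clique to each input vertex and argues that optimal solutions use all vertices. This fails if the input consists of an edge and an isolated vertex, since no optimal solution uses the component of the latter. We reduce instead from computing the independence number $\alpha$ of a graph, which is $\mathbf{NP}$-hard~\cite{karp}. A similar gadget, with a single root in place of our clique, is used for correlation clustering in~\cite[Section~3.3]{garcia}.

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Let $H$ be a graph with $h\ge1$ vertices and $0/1$ adjacency matrix $B$, and put $d=h^2$. Make all edges of $H$ negative. Add a positive clique on $2d$ new vertices, choose a set $D$ of $d$ of them, and join every vertex of $H$ positively to all of $D$. We show that
\[
\OPT=2d-1+\frac{\alpha}{2d+\alpha},
\]
which determines $\alpha$.

Let $\vec x$ have parts $\vec z$ on the clique and $\vec y$ on $H$, with $t$ and $r$ nonzero entries respectively. Then $\vec x^TA\vec x-(2d-1)\vec x^T\vec x$ equals
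\[
\Big[(\vec 1^T\vec z)^2-2dt\Big]
+2\Big[(\vec 1^T\vec y)\sum_{i\in D}z_i-dr\Big]
+\Big[r-\vec y^TB\vec y\Big].
\]
The first two brackets are nonpositive, and the third is at most $r^2\le d$.

Suppose that $\pol(\vec x)>2d-1$, so that the sum is positive. Then $\vec z\ne\vec0$, as otherwise the sum is at most $r^2-2dr\le0$. If $0<t<2d$, or if $t=2d$ and $\vec z$ has entries of both signs, the first bracket is at most $-(2d-1)\le-d$. Hence $\vec z=\pm\vec1$, and by symmetry we may take $\vec z=\vec1$. Each negative entry of $\vec y$ now contributes $-2d$ to the second bracket, so there are none.

Thus $\vec y$ is the indicator vector of a set $I$. If $I$ spans $e$ edges of $H$, then
\[
\pol(\vec x)=2d-1+\frac{j}{2d+|I|},\qquad j=|I|-2e>0.
\]
Clearly $j\le|I|$, and deleting one endpoint of each edge in $I$ shows $j\le\alpha$. The fraction is therefore at most $j/(2d+j)\le\alpha/(2d+\alpha)$. A maximum independent set $I$ attains this value.
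\end{proof}

\spara{Tight example.}
On the positive clique with $n$ vertices, $\OPT=n-1$ and $\vec v=\pm\vec1/\sqrt n$. A nonempty sample $S$ has polarity $|S|-1$. With $q=1-1/\sqrt n$, we have $\Pr(S=\emptyset)=q^n$, so
\[
\Ex[\pol(\vec x)]=\sqrt n-1+q^n<\sqrt n-1+q=\frac{\OPT}{\sqrt n}.
\]
Since $q^n\le e^{-\sqrt n}$, the approximation factor is $\sqrt n+1-o(1)$.

\spara{The lower-order term.}
The factor $2+\sqrt{n-2}$ in~\eqref{eq:old} is smaller than $2+\sqrt n$ by $O(1/\sqrt n)$. For the record, a separate computation shows that it is correct for the leading eigenvector.

\begin{proposition}
In the setting of Theorem~\ref{th:main}, $\Ex[\pol(\vec x)]\ge\lambda_1/(2+\sqrt{n-2})$.
\end{proposition}

\begin{proof}
Put $p_i=|v_i|$, $\mu=\sum_ip_i$, $P=\sum_ip_i^3$, and $\nu=\sqrt n-2/\sqrt n$. By Cauchy--Schwarz, $\mu\le\sqrt n$ and $\mu P\ge1$, so
\[
\mu-2P\le\nu\le\sqrt{n-2}.
\]
If $n\le3$, then $w_{ij}=\frac12-\frac16(\mu-p_i-p_j)$. As $\sum_jA_{ij}v_iv_j=\lambda_1p_i^2$, identity~\eqref{eq:identity} gives $\Ex[\pol(\vec x)]\ge\lambda_1(\frac12-\frac\nu6)$. This is $\lambda_1/2$ for $n=2$ and at least $\lambda_1/3$ for $n=3$.

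Let $n\ge4$. For $0\le s<1$ put $g=\prod_l(1-sp_l)$ and $u_i=v_i/(1-sp_i)$. From $\frac1{m+2}=\int_0^1(1-s)^{m+1}ds$ we get $w_{ij}=\int_0^1(1-s)\prod_{l\ne i,j}(1-sp_l)\,ds$, and so
\[
\Ex[\pol(\vec x)]=\int_0^1(1-s)\,g\;\vec u^TA\vec u\;ds.
\]
The matrix $L=\lambda_1I-A$ is positive semidefinite with diagonal entries $\lambda_1$, so $|L_{ij}|\le\lambda_1$. Since $L\vec v=\vec0$ and $u_i-v_i=sp_iu_i$,
\[
\vec u^TL\vec u=(\vec u-\vec v)^TL(\vec u-\vec v)
\le\lambda_1\|\vec u-\vec v\|_1^2\le\lambda_1s^2\,\vec u^T\vec u.
\]
That is, $\vec u^TA\vec u\ge\lambda_1(1-s^2)\,\vec u^T\vec u$. By convexity, $\vec u^T\vec u\ge\sum_ip_i^2e^{2sp_i}\ge e^{2sP}$. Expanding $\ln g$ in powers of $s$, and using $\sum_lp_l^m\le1$ for $m\ge2$, gives $g\ge(1-s)e^{-(\mu-1)s}$. Altogether $\Ex[\pol(\vec x)]\ge\lambda_1J$, where
\[
J=\int_0^1(1-s)^3(1+s)\,e^{-(\nu-1)s}\,ds.
\]

If $n\ge13$, then $\nu\ge3$. Since $1+s\ge(1-s)e^{2s}$ and $e^{-s}\ge1-s$, the integrand is at least $(1-s)^{\nu+1}$. Hence $1/J\le2+\nu\le2+\sqrt{n-2}$.

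If $4\le n\le12$, then $\nu\ge1$, and the integrand is at least $(1-s)^{\nu+2}(1+s)$. Integrating gives $1/J\le2+\nu+2/(\nu+5)$. In this range $\sqrt n\le\nu+1$ and $n/\sqrt{n-2}\le4$, so
\[
\frac2{\nu+5}\le\frac{2}{\sqrt n+n/\sqrt{n-2}}=\sqrt{n-2}-\nu.
\]
Again $1/J\le2+\sqrt{n-2}$.
\end{proof}

\end{document}
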